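# RECOGNITION OF INCOHERENT INPUT BY THE PARAMETRICAL NEURAL NETWORK WITH MANY FREQUENCIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the four-wave mixing neural network with $q$ frequencies when the phases of the input are completely random. In this case the known estimate of the storage capacity equals zero. For $q\to\infty$, $p$ random patterns, simultaneous updating and $N\ge(pq^n)^{60}$ neurons, we find the asymptotic probability that the pattern is recognized, up to a common sign, in $n$ steps. At a fixed error probability the capacity is of order $q^2/\ln q$ for one step and $q^2\ln q/(\ln\ln q)^2$ for two. Later it grows as $nq^2\ln q$, and it saturates at a value exponential in $q$.

## 1. INTRODUCTION

In refs. [1,2] an associative memory was studied whose neurons exchange pulses with one of $q$ frequencies and one of two phases. A neuron passes its input through $q$ filters and emits the frequency and the phase of the strongest output. Suppose that each phase of a stored pattern is inverted with probability $a$, and each frequency is changed with probability $b$. An analysis of one simultaneous step of all $N$ neurons led in [1] to the capacity estimate

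$$\bar p=\frac{N}{2\ln N}\,q^2(1-2a)^2(1-b)^2. \qquad (1)$$

This expression vanishes at $a=1/2$. That is the case of incoherent input, in which the colors of an image are known but the phases are lost. Phase control is regarded in [2] as a serious difficulty, and a separate architecture without phases is described there. We ask whether the original network can restore the phases by itself.

We show that it can when $q$ is large and $N$ is large enough. The overlap of the input with the right pattern has zero mean, but its fluctuation is $\sqrt{q(1-b)}$ times that of the other overlaps. In suitable units, a signal $r$ changes the winning probabilities of the two phases at its frequency from $1/2q$ to about $e^{\pm r}/2q$. One step of the network therefore acts as the map $r\to\sinh r$. We prove this for the whole amplification process, which may last exponentially many steps in $q$. The resulting recognition probability is given by the theorem at the end of Section 4, for simultaneous updating and $N\ge(pq^n)^{60}$.

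The classical convergence results for the Hopfield model [3] start from an overlap of order one. Here it is of order $N^{-1/2}$, and capture by mixtures of patterns, such as those described in [4,5], has to be excluded. Amplification of the largest coordinate by a cubic term is familiar from independent component analysis [6] and tensor estimation [7]. The nonlinearities there are smooth, whereas the winner-take-all rule is sensitive to approximate integer relations between the overlaps. We control these relations by a condition of the kind used in [8], and show by a volume estimate that the dynamics preserves it.

## 2. VECTOR FORMALISM

As in [1], the state $\vec x_i$ of a neuron is one of the vectors $\pm\vec e_1,\dots,\pm\vec e_q$ in $R^q$. The components $\vec x_{\mu i}$ of the $p\ge2$ patterns $\vec X_\mu$ are independent and uniform. The overlaps and the Hebb local fields are

$$g_\mu(t)=\frac1N\sum_{j}(\vec x_{\mu j},\vec x_j(t)),\qquad \vec h_i(t)=\sum_\mu \vec x_{\mu i}\,\big[Ng_\mu(t)-(\vec x_{\mu i},\vec x_i(t))\big].$$

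All neurons are updated simultaneously. The new state $\vec x_i(t+1)$ maximizes the scalar product with $\vec h_i(t)$, and ties are resolved arbitrarily. We examine the network after $n\ge1$ steps and assume throughout that

$$N\ge(pq^n)^{60}. \qquad (2)$$

The symbol $o(1)$ refers to $q\to\infty$ and is uniform in $p,n,N$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such factors. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the largest modulus of a coordinate. We put $L=\sqrt{2\ln q}$.

Let $\vec\xi_1,\dots,\vec\xi_p$ be independent uniform neuron states, and let $\vec Z$ be an independent standard Gaussian vector in $R^q$. For $v\in R^p$ put

$$\vec Y=\sum_\mu v_\mu\vec\xi_\mu+\eta\vec Z,\qquad F_\eta(v)=E\|\vec Y\|.$$

The noise $\eta\vec Z$ is only a tool of the proof. The function $F_\eta$ is convex and invariant under permutations and sign changes. It is smooth for $\eta>0$, and $|F_\eta-F_0|\le\eta\sqrt q$.

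Put $M=\max_{k\ge2}|Y_k|$ and $W=Y_1-M$. Let $W^{(\mu)}$ be $W$ computed with $v_\mu=0$. Conditioning on $\vec\xi_\mu=\vec e_1$ and using the symmetry of $Y_1$, we get for $v_\mu>0$

$$\partial_\mu F_\eta(v)=\Pr\{W^{(\mu)}>-v_\mu\}-\Pr\{W^{(\mu)}>v_\mu\}=\Pr\{|W^{(\mu)}|<v_\mu\}. \qquad (3)$$

For $\eta=0$ finitely many values of $v_\mu$ are excepted.

With probability $1-o(1)$ the patterns have the following property, which we assume from now on. For all $v\in R^p$ the vectors $\vec H_i=\sum_\mu v_\mu\vec x_{\mu i}$ satisfy

$$\Big|\frac1N\sum_i\|\vec H_i\|-F_0(v)\Big|\le N^{-1/3}|v|,\qquad \frac1N\sum_i|\vec H_i|^4\le4|v|^4, \qquad (4)$$

and the overlaps of different patterns are at most $N^{-1/3}$ in modulus.

For the first inequality, apply Hoeffding's bound on a net of the unit sphere with mesh $N^{-1/3}/4\sqrt p$. The net has at most $N^p$ points, and both functions are $\sqrt p$-Lipschitz. For the other statements, apply the same bound to the products $(\vec x_{\mu i},\vec x_{\nu i})$ and to their pairwise products, and use $E|\sum v_\mu\vec\xi_\mu|^4\le3|v|^4$.

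The subtracted term in $\vec h_i$ has norm at most $p$. Hence, if $u=sg(t)$ with $0<s\le\sqrt{Nq}$, the updating rule and (4) give for every $\tilde u\in R^p$

$$(g(t+1),\tilde u-u)\le F_0(\tilde u)-F_0(u)+N^{-1/3}(1+|u|+|\tilde u|). \qquad (5)$$

**Lemma 1.** *Fix $\delta>0$. Let $u=sg(t)$ be as above. Suppose that for some $\sigma\ge1/q$*

$$\sum_{\mu\ge2}u_\mu^2\le q\sigma^2,\qquad \max_{\mu\ge2}|u_\mu|\le\sigma/L^2,\qquad u_1\ge(1+\delta)\sigma L.$$

*Then $|g(t')-(1,0,\dots,0)|=o(1)$ for all $t'>t$, and the network eventually stays exactly at $\vec X_1$.*

*Proof.* Obtain $\tilde u$ by multiplying $u_1$ by $(1+\delta/2)/(1+\delta)$. By Bernstein's inequality, $|W^{(1)}|<(1+\delta/2)\sigma L$ with probability $1-o(1)$. So (3) gives $\partial_1F_0=1-o(1)$ between $\tilde u$ and $u$, and (5) gives $g_1(t+1)=1-o(1)$.

Let $D$ be the fraction of neurons differing from $\vec X_1$ at some time, and let $y=g-(1,0,\dots,0)$. Then $D\le1-g_1$. By (4) and the Cauchy inequality, $|y|\le3\sqrt D+\sqrt p\,N^{-1/3}$. At the next step neuron $i$ takes the state $\vec x_{1i}$ unless $|\sum y_\mu\vec x_{\mu i}|\ge1/3$. By (4) the new fraction is at most $324|y|^4\le CD^2+1/4N$. Since $ND$ is an integer, a small $D$ is at least halved at every step, and it remains zero once it vanishes. ∎

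## 3. AMPLITUDES AFTER THE FILTERS

In this section $p>q^{3/2}$. Put

$$n_0=\lceil p/qL^3\rceil,\qquad n'=\min(n,n_0),\qquad \eta_0=(pq^{n'})^{-20}.$$

Then $\ln(1/\eta_0)=o(p/q)$ and $N\ge\eta_0^{-3}$. We take any $\eta\in[\eta_0,\eta_0^{0.95}]$ and write $F=F_\eta$.

Let $v$ have positive coordinates, the largest being $v_1$. We call $v$ *regular* if two conditions hold.

**(R1)** At least $p/2$ of the numbers $v_2,\dots,v_p$ lie in $[0.1,20]$, none of them exceeds $p^{1/100}$, and the sum of their fourth powers is at most $50p$. Also $v_1\le\sqrt p$.

**(R2)** $\sum_\mu\sin^2(zv_\mu)>\varepsilon p$ whenever $1/20\le z\le\eta_0^{-2}$.

The absolute constant $\varepsilon>0$ is chosen after Eq. (18). For a regular vector we use the notation

$$v'=(0,v_2,\dots,v_p),\qquad \sigma^2=|v'|^2/q,\qquad \theta=L/\sigma,\qquad r_\mu=\theta v_\mu .$$

By (R1), $|v|\le3\sqrt p$, $\sigma^2\asymp p/q$, and $v_\mu\le q^{-1/5}\sigma$ for $\mu\ge2$. Let $\gamma$ be the centered Gaussian density with variance $\sigma^2$. For a function $f$ put $[f]=\sigma\sup|f|+\sigma^{1/2}\|f\|_{L^2}$.

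Fix a set $J$ of at most three pattern indices with $1\in J$, and omit these patterns from $\vec Y$. Given the frequencies of the remaining $\vec\xi_\mu$, the amplitudes $Y_k$ are independent and have even densities $f_k$. We first need an expansion of Edgeworth type (cf. [9]).

**Lemma 2.** *For regular $v$ there is an event $\mathcal G$, determined by the frequencies, on which, for all $k$ and $j=0,1,2$, we have $\operatorname{Var}Y_k\le2\sigma^2$ and*

$$\sigma^j|f_k^{(j)}-\gamma^{(j)}|\le q^{-1/7}\gamma+\psi_{kj},\qquad [\psi_{kj}]\le q^{-50}. \qquad (6)$$

*Moreover, $E\,1_{\mathcal G^c}\big(1+\sum_{k,j}[\sigma^jf_k^{(j)}]\big)^2\le q^{-50}$.*

*Proof.* Let $U_k$ be the set of the remaining patterns with frequency $k$. Then

$$\hat f_k(z)=e^{-\eta^2z^2/2}\prod_{\mu\in U_k}\cos(zv_\mu).$$

We apply Chernoff's bound to $\sum_{U_k}\sin^2(zv_\mu)$ on a grid of spacing $1/p$ in the range of (R2). We also apply it to the number of $\mu\in U_k$ with $v_\mu\in[0.1,20]$, which covers $|z|\le1/20$. Recall that $|\cos y|\le e^{-(\sin^2y)/2}$. Outside an event of probability $e^{-cp/q}\le\eta_0^{100}$ we obtain, for all $k$,

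$$|\hat f_k(z)|\le\exp[-c\sigma^2\min(1,z^2)],\qquad |z|\le\eta_0^{-2}. \qquad (7)$$

Larger $z$ are suppressed by the Gaussian factor. Thus $[\sigma^jf_k^{(j)}]\le C$ under (7), while $[\sigma^jf_k^{(j)}]\le\eta_0^{-4}$ always.

Let $\mathcal G$ be the event that (7) holds and all conditional variances are within $q^{-1/6}\sigma^2$ of $\sigma^2$. By Bernstein's inequality the second requirement fails with probability at most $2q\exp(-cq^{1/15})$. This proves the last assertion.

On $\mathcal G$, for $|\sigma z|\le q^{1/50}$, we have

$$\ln\hat f_k(z)=-\sigma^2z^2/2+\sum_{l\ge1}a_l(\sigma z)^{2l},$$

where $|a_1|\le q^{-1/6}$ and $|a_l|\le C^lq^{-2(l-1)/5}$. Taylor's formula of a sufficiently high fixed order gives

$$\hat f_k(z)=e^{-\sigma^2z^2/2}\big(1+Q(\sigma z)+O(q^{-60})\big).$$

Here $Q$ is a polynomial of bounded degree with coefficients $O(q^{-1/6})$. By (7), the other values of $z$ make a negligible contribution.

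We invert the transform and use Plancherel's identity for the $L^2$ norm. The polynomial contributes $O(q^{-1/6})(1+|y|/\sigma)^C\gamma(y)$ to the left side of (6). For $|y|\le20\sigma L$ this is at most $q^{-1/7}\gamma(y)$, and for larger $|y|$ we include it in $\psi_{kj}$. ∎

Now restore the patterns of $J$ with arbitrary weights in $[0,\sqrt L/\theta]$, and let $\rho$ be the density of $W$. For comparison, let $M_G$ be the largest modulus of $q$ independent variables with density $\gamma$, and put $\rho_G(s)=E\gamma(M_G+s)$.

**Lemma 3.** *Let $v$ be regular, let $|s|\le\sqrt L/\theta$, and let $\alpha$ be one of the restored weights. Then*

$$\rho(0)=(1+o(1))\rho_G(0)\asymp\theta/q,\qquad \rho''(s)=(1+o(1))\,\theta^2e^{-\theta s}\rho_G(0), \qquad (8)$$

$$|\partial_\alpha\rho(s)|\le q^{o(1)}\alpha\theta^3/q^2 . \qquad (9)$$

*If $\alpha,|s|\le q^{-1/5}\sigma$, then*

$$\partial_\alpha\rho(s)=\big(c_q+O(q^{-1/8})\big)\,\alpha\theta^3/q^2, \qquad (10)$$

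*where $c_q$ depends only on $q$ and $|c_q|\le q^{o(1)}$.*

*Proof.* Define $\ell$ by $\int_{|y|>\ell}\gamma=1/q$. Then $\ell=\sigma L(1+O(L^{-2}\ln L))$, $\gamma(\ell)\asymp\theta/q$, and

$$\gamma(\ell+y/\theta)=\gamma(\ell)\exp\big[-y(1+O(L^{-2}\ln L))-y^2/2L^2\big].$$

The variable $X=\theta(M_G-\ell)$ converges in law to the Gumbel distribution. Also $\Pr\{X<-y\}\le\exp(-e^{y/3})$ for $y\ge0$. Hence (8) holds for $\rho_G$ by uniform integrability.

To pass to $\rho$, we condition on all frequencies. We now let $f_k$ include the restored patterns, so that at most three of these densities become averages of shifts. Then $\rho^{(j)}(s)=Ef_1^{(j)}(M+s)$. According as the pattern of weight $\alpha$ has frequency 1 or not, we also get

$$\partial_\alpha\rho(s)=\frac1{2q}E\big[f_1'(M+s+\alpha)-f_1'(M+s-\alpha)\big]+\frac{q-1}{q}E\int_{M'}^\infty f_1'(y+s)\big[f_2(y-\alpha)-f_2(y+\alpha)\big]dy .$$

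Here $M'=\max_{k\ge3}|Y_k|$, and the right side is computed without that pattern. We write each difference as an integral of a derivative over an interval of length $2\alpha$. By Lemma 2 and the Cauchy inequality, the event $\mathcal G^c$ and the terms $\psi_{kj}$ are negligible in all these expressions.

Put $y_0=\ell-\sqrt L/\theta$. On $\mathcal G$ we have three facts.

*i)* Each unshifted $|Y_k|$ exceeds $y_0$ with probability at least $e^{\sqrt L/2}/q$. Therefore $M,M'\ge y_0$ except with probability $q^{-50}$.

*ii)* For $y\ge y_0-4\sqrt L/\theta$ and $j\le3$ we have $|\gamma^{(j)}(y)|\le q^{o(1)}\theta^{j+1}/q$. The integral of $|\gamma^{(j)}|$ over this half-line is at most $q^{o(1)}\theta^j/q$.

*iii)* The laws of $M$ and $M'$ are within $q^{-1/7+o(1)}$ of the law of $M_G$ in total variation. Indeed, for an unshifted amplitude $\int_{|y|>y_0}|f_k-\gamma|\le q^{-8/7+o(1)}$, by (6) and by Hoeffding's bound beyond $20\sigma L$. So the exceedances of $y_0$ can be coupled one by one. Each of the few shifted or missing amplitudes exceeds $y_0$ with probability at most $q^{-1+o(1)}$.

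Facts *i)* and *ii)*, with (6), give (9). A restored pattern other than the differentiated one has frequency 1 or 2 with probability $O(1/q)$. We may therefore replace $f_1,f_2$ by $\gamma$ and $M,M'$ by $M_G$. The error is at most $q^{-1/8}\theta^{j+1}/q$ in $\rho^{(j)}$, and at most $q^{-1/8}\alpha\theta^3/q^2$ in $\partial_\alpha\rho$. Since $e^{\sqrt L}=q^{o(1)}$, this proves (8).

Under the assumptions of (10), $\theta\alpha$ and $\theta|s|$ are at most $Lq^{-1/5}$. By *ii)*, the Gaussian expression divided by $\alpha$ may then be replaced by its limit at $\alpha=s=0$. By scaling, this limit has the form $c_q\theta^3/q^2$. ∎

We can now describe one step of the dynamics.

**Lemma 4.** *Let $v$ be regular.*

*(a) For $\mu\ge2$ we have $\partial_\mu F(v)\le Cr_\mu/q$. For every $e\in R^p$,*

$$F(v+e)\le F(v)+(\nabla F(v),e)+Cq|e|^2/\sigma. \qquad (11)$$

*(b) If $r_1>\sqrt L$, then $\partial_1F\ge ce^{\sqrt L}/q$. If $r_1\le L^2/(1+\delta)$ with $\delta>0$ fixed, then $\partial_1F=o(1)$.*

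*(c) If $r_1\le\sqrt L$, there is $\lambda\asymp\theta/q$ such that $\partial_\mu F=\lambda v_\mu(1+\kappa_\mu)$ for all $\mu$, where*

$$\kappa_\mu=(1+o(1))\Big(\frac{\sinh r_\mu}{r_\mu}-1\Big),\qquad \kappa_1-\kappa_\mu\ge\frac{r_1^2-r_\mu^2}{7}. \qquad (12)$$

*In this case $F\lambda\asymp L^2/q$, and the Hessian of $F^2/2$ at $v$ is positive definite with determinant at least $(F\lambda)^p/2$.*

*Proof.* (a) If pattern 1 has frequency 1, the density of $W^{(\mu)}$ is at most $C/\sigma$. This case has probability $1/q$. Otherwise we bound $M$ from below by the maximum over the frequencies $k\ge2$ not carrying pattern 1. Since $\gamma$ decreases on the positive axis, (6) and *i)–iii)* bound the density on $[-v_\mu,v_\mu]$ by $C\theta/q$. Now (3) gives the first claim.

Let $\vec d=\sum e_\mu\vec\xi_\mu$ and $M_k=\max_{l\ne k}|Y_l|$, and let $\vec\chi$ be the winning state for $\vec Y$. Then

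$$\|\vec Y+\vec d\|-\|\vec Y\|-(\vec\chi,\vec d)\le\sum_k\big(2|d_k|-\big||Y_k|-M_k\big|\big)_+ .$$

Indeed, if the winner moves from frequency $k$ to $l\ne k$, the left side is at most $|d_k|+|d_l|-(|Y_k|-|Y_l|)$. If only its sign changes, the left side is at most $2|d_k|-2|Y_k|$.

Condition on all frequencies, and on the signs and the noise at frequency $k$. Then $M_k$ has density at most $B=2\sum_l\sup f_l$, so the mean of the $k$-th term is at most $4Bd_k^2$. Given the frequencies, the mean of $\sum d_k^2$ is $|e|^2$. Finally, $EB\le Cq/\sigma$ by Lemma 2. This proves (11).

(b) Integrating (8) twice gives

$$\rho(s)+\rho(-s)=2\rho(0)\big[1+(1+o(1))(\cosh\theta s-1)\big]. \qquad (13)$$

The first claim follows from (3) by integrating (13) up to $\sqrt L/\theta$. The second follows from (3) and *i)*, because $y_0=(1-o(1))\sigma L$ while $Y_1$ is of order $\sigma$.

(c) Take $\lambda=2\rho(0)$ for the vector $v$ itself. By (9), removing pattern $\mu$ changes $\rho(0)$ by $o(\lambda r_\mu^2)$. Hence (3) and (13) give the formula for $\kappa_\mu$, as well as

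$$\partial_\mu^2F=\lambda\big[1+(1+o(1))(\cosh r_\mu-1)\big].$$

Let $K(\alpha,\beta)=\alpha^{-1}\int_{-\alpha}^\alpha\rho$, where $\rho$ is computed with $(v_1,v_\mu)$ replaced by $(0,\beta)$. Then $\lambda(\kappa_1-\kappa_\mu)=K(v_1,v_\mu)-K(v_\mu,v_1)$. By (8) and (9), $\partial_\alpha K\ge(1-o(1))\lambda\theta^2\alpha/3$ and $\partial_\beta K=o(\lambda\theta^2\beta)$. Integration gives the inequality in (12).

Put $\hat v=v'/|v'|$, and note that $\theta^2|v'|^2=qL^2$. We differentiate (3), using (10) for the off-diagonal entries with both indices at least 2, and (9) for the first row and column. This gives

$$\nabla^2F/\lambda=\Delta+\zeta\,\hat v\hat v^T+A .$$

Here $|\zeta|\le q^{o(1)}$, and $A$ has zero diagonal and Hilbert–Schmidt norm $o(1)$. The matrix $\Delta$ is diagonal. Since $\zeta\hat v_\mu^2=o(r_\mu^2)$, we have $\Delta\ge I$ and $\Delta_{\mu\mu}=1+o(1)$ for $\mu\ge2$. Convexity in the direction $\hat v$ forces $\zeta\ge-1-o(1)$.

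By (12), $\nabla F=\lambda|v'|(\hat v+o(1))$. Also $F=(\nabla F,v)+O(\eta\sqrt q)=(1+o(1))\lambda|v'|^2$, which gives $F\lambda\asymp L^2/q$. Therefore

$$\frac{F\,\nabla^2F+\nabla F\,\nabla F^T}{F\lambda}\ge I+A+A',$$

where $A'$ has rank at most three and norm $o(1)$. The trace and the Hilbert–Schmidt norm of $A+A'$ are both $o(1)$. So the right side is positive definite with determinant $1+o(1)$. ∎

## 4. STORAGE CAPACITY FOR INCOHERENT INPUT

Fix $b\in[0,1)$. We obtain the initial state from $\vec X_m$ by distorting each neuron independently. Its sign is replaced by a fair random sign, so that $a=1/2$. With probability $b$ its frequency is replaced by a random different one. This input cannot distinguish $\vec X_m$ from $-\vec X_m$, so we define the recognition probability as

$$P_n=\Pr\{|g_m(n)|>1/2\}.$$

We shall express it through the numbers

$$R_1=2\ln q,\qquad R_{n+1}=\operatorname{arsinh}R_n . \qquad (14)$$

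**Initial overlaps.** The coordinates of $u(0)=\sqrt{Nq}\,g(0)$ are independent and centered. The variance is $q(1-b)$ for the coordinate $m$ and 1 for the others.

A standardized sum of $N$ independent copies of a centered variable $S$ can be coupled with a standard Gaussian at mean distance at most $E|S|^3(ES^2)^{-3/2}N^{-1/2}$ [10]. Hence there is a centered Gaussian vector $w(0)$, with independent coordinates and the same variances, such that

$$E|u(0)-w(0)|\le p\sqrt{q/N}. \qquad (15)$$

If $p\le q^{3/2}$, then with probability $1-o(1)$ Lemma 1 applies at $t=0$ to $\pm\vec X_m$, with $\sigma=q^{1/3}$. Thus $P_n=1-o(1)$ in this range.

From now on $p>q^{3/2}$. By relabelling and changing signs we make $w(0)$ positive, with largest coordinate $w_1(0)$. With probability $1-o(1)$ the following hold.

- $\sqrt{\ln p}\le w_1(0)\le\sqrt p$, and $w_1(0)^2\ge(1+\ln^{-2}p)\,w_\mu(0)^2$ for $\mu\ge2$.
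- The other coordinates are at most $2\sqrt{\ln p}$. At most $p^{0.9}$ of them exceed $\frac12\sqrt{\ln p}$, and at least $p/2$ lie in $[0.1,10]$.
- Their squares sum to $(1+o(1))p$, and their fourth powers sum to at most $3.1p$.

Only the gap needs comment. Among the standard coordinates, given the second largest modulus $y$, the largest has hazard rate $O(y)$ near $y$. So the gap fails with probability $O(1/\ln p)$. The coordinate $m$ is unlikely to be near the largest of them, because the logarithm of its modulus has bounded density.

**A reference trajectory.** Put $\Gamma=\nabla(F_{\eta_0}^2/2)$ and $w(t+1)=\Gamma(w(t))$. We write $w(t)=\Lambda(t)v(t)$ with $\Lambda(0)=1$. We apply Section 3 to $v(t)$ with $\eta=\eta_0/\Lambda(t)$, and set $\Lambda(t+1)=\Lambda(t)F\lambda$. By scaling,

$$v(t+1)=\nabla F(v(t))/\lambda,\qquad v_\mu(t+1)=v_\mu(t)(1+\kappa_\mu).$$

We stop at the first time $\tau$ at which $r_1>\sqrt L$, or $t=n'-1$, or $v(t)$ is not regular. Up to that time $q^{-t}\le\Lambda(t)\le1$, so $\eta$ stays in the permitted range. We shall show that stopping through loss of regularity has probability $o(1)$.

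By (R1) and (12), one step multiplies $\sigma$ by $1+O(\theta^2)$. Since $v_1\ge\sqrt{\ln p}$, we have $\theta^2=o(\min(1,r_1^2))$. Consequently, for $t<\tau$,

$$r_1(t+1)-r_1(t)=(1+o(1))\big(\sinh r_1(t)-r_1(t)\big). \qquad (16)$$

**Condition (R1) persists.** By (12) all coordinates increase and $v_1$ remains the largest. After each step $v_1\le2\sinh(\sqrt L)/\theta\le\sqrt p$.

By (16), the steps with $r_1>1$ come last, and there are $O(\ln L)$ of them. In these steps $\kappa_\mu\le L^2q^{-2/5}$ for $\mu\ge2$, so together they multiply such coordinates by $1+o(1)$.

In a step with $r_1\le1$ we have $r_\mu^2/7\le\kappa_\mu\le r_\mu^2/5$. Each $v_\mu^{-2}$ then decreases by an amount between $0.2\theta^2$ and $0.4\theta^2$. Thus, from any moment on, such steps decrease $v_\mu^{-2}$ by at most twice the current value of $v_1^{-2}$. It follows that

$$\text{once } v_\mu\le v_1/2,\ \text{ the coordinate } v_\mu \text{ can at most double afterwards.} \qquad (17)$$

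At time 0 this covers all $\mu\ge2$ with at most $p^{0.9}$ exceptions. If there is an exception, then $v_1(0)\le4\sqrt{\ln p}$. For an exceptional $\mu$ put $y=v_1^2/v_\mu^2-1$. By (12), a step with $r_1\le1$ increases $y$ by at least

$$\frac{2(1+y)(\kappa_1-\kappa_\mu)}{1+\kappa_\mu}\ge\frac{2yr_1^2}{8.4}\ge y\kappa_1 .$$

So $y/v_1$ does not decrease in these steps. Hence (17) applies as soon as $v_1\ge3v_1(0)\ln^2p$, and exceptional coordinates never exceed $C\ln^{5/2}p$. All parts of (R1) therefore hold at time $\tau$.

Since $\theta^2\ge cL^2q/p$ and $v_1(0)^{-2}\le2/L^2$, we also have $\tau\le Cp/qL^4+C\ln L<n_0-1$.

**Condition (R2) persists.** The gradient of a convex function is injective on the set where its Hessian is positive definite. Indeed, equal gradients at two points would make the function affine on the segment between them. By Lemma 4(c), the iterate $\Gamma^t$ is therefore injective on the initial points with $\tau\ge t$. Its Jacobian there is at least $2^{-t}\Lambda(t)^p$.

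Suppose that (R2) fails at time $t=\tau$. Choose a power of two $\Lambda_0$ with $\Lambda_0\le\Lambda(t)<2\Lambda_0$, and put $y=w(t)/\Lambda_0$. Then $|y|\le6\sqrt p$. After rounding, $\sum\sin^2(zy_\mu)\le2\varepsilon p$ for some multiple $z$ of $\eta_0$ in $[1/40,2\eta_0^{-2}]$. For a fixed $z$, the volume of the set of such $y$ is at most

$$e^{38p}\Big(\int e^{-s^2-\sin^2(zs)/\varepsilon}\,ds\Big)^p\le(C\sqrt\varepsilon)^p , \qquad (18)$$

where $C$ does not depend on $\varepsilon$. We choose $\varepsilon$ so that $2C\sqrt\varepsilon\le1/e$.

The Gaussian density of $w(0)$ before relabelling is at most 1, and $\Gamma$ commutes with the relabelling. By a change of variables, a fixed triple $(t,\Lambda_0,z)$ has probability at most $2^t(C\sqrt\varepsilon)^p\le e^{-p}$. There are at most $\eta_0^{-4}=e^{o(p)}$ triples.

So with probability $1-o(1)$ the vectors $v(0),\dots,v(\tau)$ are all regular, and either $r_1(\tau)>\sqrt L$ or $\tau=n-1$.

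**The network follows the reference trajectory.** Put $u(t+1)=g(t+1)/\lambda$ for $t<\tau$, and $E_t=\eta_0^{1/3}q^{2t}$. For $t\le n'$ we have $E_t\le(pq)^{-2}$. By (15), $|u(0)-v(0)|\le E_0$ with probability $1-o(1)$.

Suppose that $t\le\tau$ and $|u(t)-v(t)|\le E_t$. We use (5) with $|\tilde u-u(t)|=E_t$. We bound $F(\tilde u)$ from above by (11) and $F(u(t))$ from below by convexity, both at the point $v(t)$. Optimizing the direction of $\tilde u-u(t)$ gives

$$|g(t+1)-\nabla F(v(t))|\le\frac{CqE_t}{\sigma}+\frac{Cp\,\eta_0^{0.95}}{E_t}\le\frac{C'qE_t}{\sigma}. \qquad (19)$$

For $t<\tau$ we divide by $\lambda\asymp L/q\sigma$ and obtain $|u(t+1)-v(t+1)|\le E_{t+1}$. By induction, (19) holds for all $t\le\tau$.

**The outcome.** Suppose first that $\tau\le n-2$, so that $r_1(\tau)>\sqrt L$. By (19) and Lemma 4(a,b), the vector $g(\tau+1)$ satisfies Lemma 1 with $CL/q$ in place of $\sigma$. Pattern 1 is then recognized at time $n$, and all other overlaps are $o(1)$.

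Suppose next that $\tau=n-1$. By (19) and Lemma 4(a), $g_\mu(n)=o(1)$ for $\mu\ge2$. Fix $\delta\in(0,1)$. If $(1-\delta)r_1(\tau)\ge L^2$, Lemma 1 gives $g_1(n)=1-o(1)$. If $(1+\delta)r_1(\tau)\le L^2$, then (19) and Lemma 4(b) give $g_1(n)=o(1)$.

The series of $\sinh r-r$ has positive coefficients and begins with $r^3$. Hence for large $q$ Eq. (16) implies

$$(1-\delta)r_1(t+1)\ge\sinh\big((1-\delta)r_1(t)\big),\qquad (1+\delta)r_1(t+1)\le\sinh\big((1+\delta)r_1(t)\big).$$

We compare these inequalities with (14), recalling that $R_1=L^2$.

- If $(1-\delta)r_1(0)\ge R_n$, pattern 1 is recognized at time $n$ in both cases.
- If $(1+\delta)r_1(0)\le R_n$, then $r_1(t)\le R_2<\sqrt L$ for $t\le n-2$. So $\tau=n-1$, and pattern 1 is not recognized.

In no case is another pattern recognized.

Finally, write the coordinate $m$ of the original Gaussian vector as $G\sqrt{q(1-b)}$, with $G$ standard. The largest modulus of the other coordinates is $\sqrt{2\ln p}+O(1)$ in probability. When the coordinate $m$ is the largest,

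$$r_1(0)=(1+o(1))\,|G|\,qL\sqrt{(1-b)/p}.$$

Changing a threshold for $|G|$ by a factor $1\pm\delta$ changes the probability by $O(\delta)$. Letting $\delta\to0$, we arrive at the following result.

**Theorem.** *Let the patterns be independent and uniform, let the updating be simultaneous, let $a=1/2$, and fix $b\in[0,1)$. As $q\to\infty$, uniformly in $p\ge2$, $n\ge1$ and $N\ge(pq^n)^{60}$,*

$$P_n=\operatorname{erfc}\left(\max\left\{\frac{R_n}{2q}\sqrt{\frac{p}{(1-b)\ln q}},\ \sqrt{\frac{\ln p}{(1-b)q}}\right\}\right)+o(1), \qquad (20)$$

*where $R_n$ is defined by (14). Outside an event of probability $o(1)$, recognition implies that all but $o(N)$ neurons are correct at time $n$, up to a common sign. In that case the network later stays exactly at $\vec X_m$ or $-\vec X_m$.*

The range $p\le q^{3/2}$ is included, since there the argument of erfc is $o(1)$.

Fix an admissible error probability in $(0,1)$ and write it as $\operatorname{erf}\varphi$. Then (20) gives the storage capacity for $n$ steps:

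$$\bar p_n=\min\left\{\frac{4\varphi^2(1-b)\,q^2\ln q}{R_n^2},\ \ e^{\varphi^2(1-b)q}\right\}. \qquad (21)$$

The first expression is determined up to a factor $1+o(1)$, and the second up to such a factor in the exponent.

## 5. DISCUSSION

For large arguments arsinh behaves as the logarithm. For small arguments each iteration adds about $1/3$ to $R_n^{-2}$. Hence (21) contains the following cases.

| Number of steps | Storage capacity |
|---|---|
| $n=1$ | $\varphi^2(1-b)\,q^2/\ln q$ |
| $n=2$ | $4\varphi^2(1-b)\,q^2\ln q/(\ln\ln q)^2$ |
| $n=3$ | $4\varphi^2(1-b)\,q^2\ln q/(\ln\ln\ln q)^2$ |
| $n\ge\ln q$, $\ \ln n=o(q)$ | $\frac43\varphi^2(1-b)\,n\,q^2\ln q$ |
| $n\ge e^{\varphi^2q}$ | $\exp[\varphi^2(1-b)q]$ |

Only the first line can be found by comparing signal and noise in the initial state, as is done in the derivation of (1). At the capacities in the other lines, almost every neuron takes a wrong state at the first step. The pattern is nevertheless recovered later, with the prescribed probability.

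It is useful to compare this with the related models. In the Hopfield model, $q=1$, an input with $a=1/2$ is independent of the pattern, so no such recognition is possible. The Potts-glass network [11] has no phases to restore. The effect needs both ingredients of the parametrical neuron: the frequencies single out one overlap by its variance, and the winner-take-all rule amplifies it.

The restrictions of the result should be kept in mind. It is asymptotic in $q$, and we claim no accuracy at any particular $q$. Condition (2) implies $p\ll N$, and its exponent has not been optimized. At capacity it requires $N$ polynomial in $q$ when $n$ is bounded, but doubly exponential in $q$ on the last line of the table. Sequential updating is not treated.

Within these restrictions we conclude the following: 1) the zero of (1) at $a=1/2$ does not mean that the memory stops working; 2) the capacity for incoherent input does not depend on $N$, and frequency noise enters it through $1-b$ instead of $(1-b)^2$; 3) after a short initial stage each further step adds a number of patterns of order $q^2\ln q$; 4) this growth ends only at a capacity exponential in $q$, when some other pattern has a larger initial overlap by chance.

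## REFERENCES

[1] L.B. Litinskii, B.V. Kryzhanovsky, A. Fonarev. Operator formalism for optical neural network based on the parametrical four-wave mixing process. arXiv preprint, August 2012.

[2] B.V. Kryzhanovsky, L.B. Litinskii, A.L. Mikaelian. Vector-neuron models of associative memory. arXiv:cond-mat/0412680.

[3] J. Komlós, R. Paturi. Convergence results in an associative memory model. Neural Networks 1 (1988), 239–250.

[4] D.J. Amit, H. Gutfreund, H. Sompolinsky. Spin-glass models of neural networks. Phys. Rev. A 32 (1985), 1007–1018.

[5] V. Gayrard. Mixed memories in Hopfield networks. arXiv:2504.04879.

[6] A. Hyvärinen, E. Oja. A fast fixed-point algorithm for independent component analysis. Neural Computation 9 (1997), 1483–1492.

[7] G. Ben Arous, C. Gerbelot, V. Piccolo. Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. arXiv:2410.18162.

[8] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. Adv. Math. 218 (2008), 600–633.

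[9] V.V. Petrov. Sums of Independent Random Variables. Springer, 1975.

[10] L. Goldstein. Bounds on the constant in the mean central limit theorem. Ann. Probab. 38 (2010), 1672–1689.

[11] I. Kanter. Potts-glass models of neural networks. Phys. Rev. A 37 (1988), 2739–2742.
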